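# Approximation of flow functionals on Korobov spaces with Fourier networks: Picard iteration is exactly optimal

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximation theory; Fourier neural operator; Korobov space; Curse of dimension; Picard iteration

**Abstract.** Fourier Functional Networks are known to attain dimension-independent rates on Korobov spaces with decaying weights. We ask when their layers can remove the curse of dimension without such decay. We answer this for the functional that maps a vector field to a coordinate of the endpoint of its trajectory. For fields bounded by $B\le 1/8$, with Lipschitz constant one and components in the unweighted Korobov ball, the critical error for networks with $L$ Fourier layers is exactly $B/(L+1)!$, the error bound of $L$ Picard iterations. Any larger error is reached with $O(d)$ parameters. Any smaller error requires exponentially many in the dimension $d$, whatever the network weights, the frequencies and the continuous activation. We find the critical error for every Lipschitz constant and determine the Korobov weights for which the curse occurs.

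## 1. Introduction

Neural networks whose inputs are functions have become a common tool for differential equations. A leading example is the Fourier neural operator (FNO) of Li et al. (2020), whose layers have the form

$$v\mapsto \sigma\big(Wv+c+\mathcal F^{-1}(P\,\mathcal F v)\big).$$

Here $\sigma$, $W$ and $c$ act pointwise, and only the finitely supported kernel $P$ moves information between points. We call a layer with $P\ne0$ a *Fourier layer*. FNOs are universal (Kovachki, Lanthaler, & Mishra, 2021), and a spatial average is all the nonlocality needed for this (Lanthaler, Li, & Stuart, 2023).

Rates for general Hölder functionals were obtained by Song, Fan, Chen, and Zhou (2023), with exponents that deteriorate with the dimension $d$ of the domain. Liu, Liu, Zhou, and Zhou (2025) introduced Fourier Functional Networks and obtained exponents independent of $d$ on weighted Korobov spaces; see also Li, Huang, Feng, Zhou, and Kutyniok (2026). The FNO constructed by Liu et al. realizes a linear projection, which a single Fourier layer can also do. The independence of $d$ therefore comes from the input space. It remains to understand when the layers themselves overcome the curse of dimension, and how many are needed.

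For differential equations, upper bounds are usually proved by emulating a numerical method, such as Picard iteration (Furuya, Taniguchi, & Okuda, 2025). Related quantitative results are given by Zenner, Rupp, and Schuster (2026) and by Schaeffer (2026), who also derives parameter lower bounds from the Borsuk–Ulam theorem. Emulation leaves open whether a network could use its layers better than the method it imitates. The lower bounds of Lanthaler and Stuart (2023) and Lanthaler (2024) concern worst-case or generic functionals and do not resolve the role of depth. Classical results on adaptive information for initial value problems (Kacewicz, 1984) and on parallel oracle complexity (Nemirovski, 1994) concern linear measurements or local queries. A Fourier layer instead integrates a nonlinear function of the input over the whole domain.

In this paper we settle the question for the equation $\dot X=f(t,X)$, $X(0)=0$, and the functional $F(f)=X_1(1)$. Let $f$ range over the fields described in the abstract. Let $\Phi$ range over networks with at most $L$ Fourier layers and $M_d$ parameters, where $M_d$ grows faster than linearly and more slowly than exponentially. We prove that

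$$\lim_{d\to\infty}\ \inf_{\Phi}\ \sup_f|F(f)-\Phi(f)|=\frac{B}{(L+1)!}.$$

Thus, in high dimension, no such network improves on Picard iteration even by a constant factor.

The lower bound starts from the idea of pointer chasing (Nisan & Wigderson, 1993), which Sanford, Hsu, and Telgarsky (2024) applied to sequence models of finite precision. Counting bits is not possible with unrestricted real weights. Subtracting one dimension per measurement also fails, since $\lceil\log_2m\rceil+1$ adaptive continuous measurements locate any point of $\mathbb R^m$ to any precision (Krieg, Novak, & Ullrich, 2024). We use essential families from dimension theory (Hurewicz & Wallman, 1941) and a coordinatewise variant of a fiber theorem of Gromov (1988); see Balitskiy and Berdnikov (2020, Theorem 2.1). To obtain the exact constant, we give every short time interval its own tree of unknowns and answer each layer backwards in time.

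Section 2 introduces the spaces and networks. Section 3 states the results, and Section 4 proves them. Two auxiliary propositions are proved in the Appendix.

## 2. Definitions

### 2.1. Korobov space and flow functional

We write $|x|$ for the maximum norm and $|x|_1$ for the $\ell_1$ norm. Input functions of $(t,x)\in\mathbb R\times\mathbb R^d$ are one-periodic in each variable. Fix $1<\alpha<\infty$ and weights $1\ge a_0\ge a_1\ge\cdots>0$, where $a_0$ belongs to $t$. The Korobov norm is

$$\|g\|_H^2=\sum_{h\in\mathbb Z^{d+1}}\omega(h)|\hat g(h)|^2,\qquad \omega(h)=\prod_{j:\,h_j\neq0}\frac{|h_j|^\alpha}{a_j}.$$

This is the polynomial case of Liu et al. (2025). For a product $g=g_0(t)g_1(x_1)\cdots g_d(x_d)$ we have

$$\|g\|_H^2=\prod_{j=0}^d\Big(|\hat g_j(0)|^2+a_j^{-1}\sum_{n\ne0}|n|^\alpha|\hat g_j(n)|^2\Big).\tag{1}$$

Fix $K>0$ and $0<B\le\frac18\min\{1,K\}$. The restriction on $B$ keeps periodicity from affecting the constants below. Let $\mathcal U_d$ be the set of continuous fields $f:\mathbb T^{d+1}\to\mathbb R^d$ satisfying

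$$|f(t,x)|\le B,\qquad |f(t,x)-f(t,x')|\le K|x-x'|,$$

and let

$$\mathcal V_d=\{f\in\mathcal U_d:\ \|f_j\|_H\le1\text{ for }1\le j\le d\}.$$

For $f\in\mathcal U_d$, the *flow functional* is

$$F(f)=X_1(1),\qquad\text{where}\quad \dot X(t)=f(t,X(t)),\quad X(0)=0\in\mathbb R^d.$$

Equivalently, $F(f)=u(0,0)$ for the transport problem $\partial_tu+f\cdot\nabla u=0$, $u(1,x)=x_1$. Gronwall's inequality gives $|F(f)-F(g)|\le e^K\|f-g\|_\infty$ in every dimension.

Define

$$e_0(t)=Bt,\qquad e_l(t)=\int_0^t\min\{B,Ke_{l-1}(s)\}\,ds,\qquad \epsilon_L=e_L(1).\tag{2}$$

Since $0\le e_l\le B$ on $[0,1]$, induction gives

$$\frac{B\min\{1,K\}^L}{(L+1)!}\le\epsilon_L\le\frac{BK^L}{(L+1)!}.\tag{3}$$

For $K\le1$ both sides agree, and $\epsilon_L$ is the classical error bound for the $L$th Picard iterate.

### 2.2. Fourier network

Let $\sigma(u)=\max\{0,u\}$, and identify $\mathbb T^{d+1}$ with $[0,1)\times[-\frac12,\frac12)^d$.

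**Definition 1** (*Fourier network*)**.** Set $v_0(t,x)=(t,x,f(t,x))$ and

$$v_n(t,x)=\sigma\Big(W_nv_{n-1}(t,x)+c_n+\operatorname{Re}\sum_hP_n(h)\hat v_{n-1}(h)e^{2\pi ih\cdot(t,x)}\Big),\quad 1\le n\le T.$$

Here $W_n$ is a real matrix, $c_n$ is a real vector, and $P_n$ is a finitely supported function on $\mathbb Z^{d+1}$ whose values are complex matrices. The output is $\Phi(f)=w\cdot v_T(0,0)+c$. The *Fourier depth* of $\Phi$ is the number of $n$ with $P_n\ne0$. Its *size* is the number of nonzero parameters.

**Remark 1.** This is the usual multichannel FNO with coordinate channels. It contains the Fourier Functional Networks of Liu et al. (2025), extended to vector inputs. Their Fourier features are the values at the origin of one more Fourier layer, and their convolutional decoder can be applied pointwise. Our lower bounds count only entries of the kernels $P_n$, so weight sharing in the decoder does not affect them. ■

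### 2.3. Time-parallel scheme

We prove the lower bound in a larger model.

**Definition 2.** An *$(L,k)$-scheme* computes successively

$$z_l=\int_{[0,1]}\phi_l\big(t,f(t,\cdot)\big)\,d\rho_l(t)\in\mathbb R^k,\qquad 1\le l\le L,$$

and returns $\Phi(f)=G(f(0,\cdot),z_1,\dots,z_L)$. Each $\phi_l$ is continuous on $[0,1]\times C(\mathbb T^d;\mathbb R^d)$, and each $\rho_l$ is a finite Borel measure. The pair $(\phi_l,\rho_l)$ may depend on $z_1,\dots,z_{l-1}$ in any way, and $G$ is arbitrary.

A scheme may thus apply any continuous operation to a whole spatial slice of $f$. Only the exchange of information between different times is limited. Algorithms that sample $f$ in $L$ adaptive batches are included.

**Proposition 1.** *A Fourier network of Fourier depth at most $L$, each of whose kernels has at most $M$ nonzero entries, is an $(L,2M)$-scheme. This remains true if $\sigma$ is replaced by any continuous activation.*

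Our main tool is the following lemma. For a finite alphabet $\Sigma$, let $\mathcal T$ be the set of words of length at most $L$, including the empty word, and let

$$Y=[-1,1]^{\mathcal T\times\{1,\dots,d\}}.$$

A point of $Y$ attaches a vector of $[-1,1]^d$ to each word. For a word $w_i$, write $w_{i,l}$ for its $l$th letter and $w_i|_l$ for its prefix of length $l$.

**Lemma 1.** *Let $|\Sigma|\ge k+1$. For $y=(y_1,\dots,y_N)\in Y^N$ let*

$$z_l(y)=\sum_{i=1}^Nm_{l,i}\big(y_i;z_1(y),\dots,z_{l-1}(y)\big)\in\mathbb R^k,\qquad 1\le l\le L,\tag{4}$$

*where each $m_{l,i}$ is continuous in its first argument. Let $\pi_{l,i}:\Sigma^{N-i}\to[-1,1]^d$ be arbitrary maps. Then there are words $w_1,\dots,w_N\in\Sigma^L$ and points $y^+,y^-\in Y^N$ such that, for all $l$ and $i$, we have $z_l(y^+)=z_l(y^-)$ and*

$$y_i^\pm(w_i|_{l-1},\cdot)=\pi_{l,i}(w_{i+1,l},\dots,w_{N,l}),\tag{5}$$

$$y_i^\pm(w_i,\cdot)=\pm(1,\dots,1).\tag{6}$$

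## 3. Main results

The first theorem is the lower bound. Put

$$\mu_d=\frac{d\,a_d}{\log(e/a_d)},$$

which equals $d$ for the unweighted space.

**Theorem 1.** *Let $L\ge1$ and $0<\epsilon<\epsilon_L$. There are $c,C>0$, depending only on $L,\epsilon,\alpha,B,K$, with the following property. If $\mu_d\ge C$ and $k\le e^{c\mu_d}$, then for every $(L,k)$-scheme $\Phi$ there are smooth fields $f^+,f^-\in\mathcal V_d$ with*

$$\Phi(f^+)=\Phi(f^-),\qquad F(f^+)>\epsilon,\qquad F(f^-)<-\epsilon.$$

The number $\epsilon_L$ cannot be increased, even on the larger class $\mathcal U_d$.

**Theorem 2.** *Let $L,d\ge1$ and $0<\eta<1$. There is a Fourier network $\Phi$ of Fourier depth $L$ and size at most $C_KLd\eta^{-2}$ such that*

$$\sup_{f\in\mathcal U_d}|F(f)-\Phi(f)|\le\epsilon_L+\eta.$$

*It has $O(L)$ layers in total and uses only the zero frequency. The constant $C_K$ depends only on $K$.*

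Let $M(\epsilon,L,d)$ be the least size of a Fourier network of Fourier depth at most $L$ with uniform error at most $\epsilon$ on $\mathcal V_d$. The spectral truncation used by Liu et al. (2025), together with a standard tractability estimate (see Novak & Woźniakowski, 2008), gives a second upper bound.

**Proposition 2.** *For $1/\alpha<\theta<1$ there is $C=C(\alpha,\theta,K)$ such that, for $0<\epsilon<1$,*

$$\log M(\epsilon,1,d)\le C\Big(\log\frac{2d}{\epsilon}+\sum_{j=0}^da_j^\theta\Big).$$

We say that the *curse of dimension* holds for $(\epsilon,L)$ if $\limsup_{d\to\infty}d^{-1}\log M(\epsilon,L,d)>0$. The three bounds determine when it does.

**Theorem 3.** *Let $L\ge1$, $0<\epsilon<1$ and $\epsilon\ne\epsilon_L$. The curse of dimension holds for $(\epsilon,L)$ if and only if*

$$\inf_ja_j>0\quad\text{and}\quad\epsilon<\epsilon_L.$$

*More precisely, the following hold as $d\to\infty$.*

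1. *If $\epsilon>\epsilon_L$, then $M(\epsilon,L,d)=O(d)$.*
2. *If $\epsilon<\epsilon_L$ and $\inf_ja_j>0$, then $\log M(\epsilon,L,d)\asymp d$.*
3. *If $a_j\to0$, then $M(\epsilon,L,d)\le e^{o(d)}$.*
4. *Let $\epsilon<\epsilon_L$ and $a_j=(j+1)^{-s}$. If $s>1$, then $M(\epsilon,L,d)$ is polynomially bounded. If $0<s<1$, it is at least $\exp(cd^{1-s}/\log d)$ for some $c>0$.*

**Corollary 1.** *Suppose $\inf_ja_j>0$. If $M_d/d\to\infty$ and $\log M_d=o(d)$, then the best uniform error on $\mathcal V_d$ of networks of Fourier depth at most $L$ and size at most $M_d$ tends to $\epsilon_L$. The least Fourier depth at which error $\epsilon$ is reached with size polynomial in $d$ is*

$$(1+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad\epsilon\to0.$$

**Remark 2.** Part 4 does not conflict with Liu et al. (2025, Theorem 2). That theorem assumes a Hölder bound in $L_2$, whereas the dimension-free Lipschitz bound for $F$ is in the uniform norm.

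Our exact constant concerns the uniform error and the maximum norm on $\mathbb R^d$. We do not decide the borderline case $\epsilon=\epsilon_L$. The proof uses cutoff functions, so it does not cover analytic Korobov spaces. As in Liu et al. (2025), Fourier coefficients are exact integrals, and size counts parameters rather than the cost of quadrature. ■

## 4. Proof of main results

### 4.1. Essential sets

Let $I$ be finite and $J\subset I$. A continuous map $u:[-1,1]^I\to\mathbb R^J$ is *$J$-admissible* if $u_j(y)=y_j$ whenever $j\in J$ and $|y_j|=1$. A compact set $S\subset[-1,1]^I$ is *$J$-essential* if every $J$-admissible map has a zero in $S$. For $J=\emptyset$ this means that $S$ is nonempty.

**Lemma 2.**

*(a) The cube is $I$-essential. A $J$-essential set is $J'$-essential for every $J'\subset J$.*

*(b) Let $J,J'$ be disjoint, let $S$ be $(J\cup J')$-essential, and let $c\in[-1,1]^{J'}$. Then $S\cap\{y_{J'}=c\}$ is $J$-essential.*

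*(c) Let $J_0,\dots,J_k$ be disjoint, let $S$ be essential for their union, and let $m:[-1,1]^I\to\mathbb R^k$ be continuous. Then $S\cap m^{-1}(z)$ is $J_b$-essential for some $z\in\mathbb R^k$ and some $b$.*

**Proof.** (a) The first claim follows from Lemma 3 in the Appendix. For the second, append the coordinates $y_j$, $j\in J\setminus J'$, to a $J'$-admissible map.

(b) Suppose that a $J$-admissible map $u$ has no zero on the slice. The compact set $\{y_{J'}:y\in S,\ u(y)=0\}$ misses $c$, so it also misses some $c'\in(-1,1)^{J'}$. For $j\in J'$, take an increasing homeomorphism $g_j$ of $[-1,1]$ with $g_j(c'_j)=0$. Appending the functions $g_j(y_j)$ to $u$ gives a $(J\cup J')$-admissible map with no zero in $S$, a contradiction.

(c) Suppose the claim fails. For each $z$ and $b$, choose a $J_b$-admissible map $u^{z,b}$ with no zero in $S\cap m^{-1}(z)$. Then

$$U_z=\mathbb R^k\setminus m\Big(S\cap\bigcup_{b=0}^k\{u^{z,b}=0\}\Big)$$

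is an open neighbourhood of $z$. By the Lebesgue number lemma, there is $r>0$ such that every subset of $m(S)$ of diameter at most $r$ lies in some $U_z$.

Put $\kappa=1/(3k+3)$, and give colour $b\in\{0,\dots,k\}$ to the cubes

$$r\Big(n+\frac b{k+1}(1,\dots,1)+[\kappa,1-\kappa]^k\Big),\qquad n\in\mathbb Z^k.$$

Cubes of one colour are disjoint. Each coordinate of a point excludes at most one colour, so the cubes of all $k+1$ colours cover $\mathbb R^k$.

Fix $b$. For each of the finitely many cubes $C$ of colour $b$ that meet $m(S)$, choose $z_C$ with $C\cap m(S)\subset U_{z_C}$. Choose also continuous functions $\vartheta_C$ with disjoint supports and $\vartheta_C=1$ on $C$. The map

$$u^b(y)=y_{J_b}+\sum_C\vartheta_C(m(y))\big(u^{z_C,b}(y)-y_{J_b}\big)$$

is $J_b$-admissible. It is nonzero at every $y\in S$ for which $m(y)$ lies in a cube of colour $b$. Hence $(u^0,\dots,u^k)$ is admissible for $J_0\cup\dots\cup J_k$ and has no zero in $S$, a contradiction. ■

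### 4.2. Proof of Lemma 1

**Proof.** For $v\in\mathcal T$, let $J(v)$ be the set of pairs $(v',j)$ such that $v$ is a prefix of $v'$, allowing $v'=v$. For $l=0,\dots,L$ we construct prefixes $w_i|_l$ and compact sets $S_i\subset Y$ with three properties:

- $S_i$ is $J(w_i|_l)$-essential;
- $z_1,\dots,z_l$ are constant on $S_1\times\dots\times S_N$;
- every point of $S_i$ satisfies (5) at the levels $1,\dots,l$.

For $l=0$, take $S_i=Y$ and use Lemma 2(a).

Suppose that level $l-1$ is complete. Inserting the constant values of $z_1,\dots,z_{l-1}$ turns each $m_{l,i}$ into a fixed continuous map on $Y$. We treat the indices in the order $i=N,N-1,\dots,1$. When $i$ is reached, the letters $w_{i+1,l},\dots,w_{N,l}$ are already chosen, so the right side of (5) is known.

Put $v=w_i|_{l-1}$. By Lemma 2(b), the subset of $S_i$ on which (5) holds at level $l$ is essential for the union of the disjoint sets $J(v\nu)$, $\nu\in\Sigma$. There are at least $k+1$ of these sets. By Lemma 2(a) and (c), a further compact subset, on which $m_{l,i}$ is constant, is $J(v\nu)$-essential for some letter $\nu$. Take this subset as the new $S_i$ and set $w_{i,l}=\nu$.

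Once all $i$ have been treated, (4) shows that $z_l$ is constant on the product. This completes the induction.

At the end, $S_i$ is $J(w_i)$-essential. Lemma 2(b) with $J=\emptyset$ and $J'=J(w_i)$ gives points $y_i^\pm\in S_i$ satisfying (6). ■

### 4.3. Proof of Theorem 1

**Proof.** We build a family of fields indexed by $Y^N$, in which $y_i$ controls the $i$th time interval. The position reached before that interval selects which entries of $y_i$ act on the trajectory.

*Step 1: the time grid.* For $N\ge20$, put $\delta=1/N$, $t_i=i/N$ and $I_i=[t_{i-1},t_i]$. For $0\le l\le L$ and $1\le n\le N+1$, define

$$p_{l,n}=\frac{1-\delta}N\sum_{1\le i<n}u_{l,i},\qquad u_{0,i}=B,\qquad u_{l,i}=\min\{B,K(p_{l-1,i}-\delta)_+\}\quad(l\ge1).\tag{7}$$

The recursion is monotone and $u_{1,i}\le u_{0,i}$, so $p_{l,n}$ is nonincreasing in $l$. Comparison with the Riemann sums of (2) shows, by induction on $l$, that

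$$\max_n|p_{l,n}-e_l(t_{n-1})|\to0\qquad(N\to\infty).$$

Fix $N$ with $p_{L,N+1}>\epsilon$.

Choose the following smooth functions:

- one-periodic cutoffs $\chi_i$ with values in $[0,1]$, supported modulo one in the interior of $I_i$, with $\int_0^1\chi_i=(1-\delta)/N$;
- a nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$;
- an odd one-periodic function $\varphi$ with $|\varphi'|\le1$ and $\varphi(u)=u$ for $|u|\le1/5$, obtained by mollifying the triangle wave.

*Step 2: the fields.* Let $D\ge1$ be an integer with $1+DLN\le d/2$, and let $0<\lambda\le1$. Both are fixed in Step 3. Split the spatial coordinates into:

- the singleton $Q_{L+1,N+1}=\{1\}$;
- blocks $Q_{l,i}$ of $D$ coordinates each, for $1\le l\le L$ and $1\le i\le N$;
- a remainder $Q_*$, which has at least $d/2$ elements.

Take $\Sigma=\{-1,1\}^D$. After each block $Q_{l,i}$ is ordered, a letter $\nu$ assigns a sign $\nu(j)$ to each of its coordinates $j$. For $v=(\nu_1,\dots,\nu_l)\in\mathcal T$ and $r\ge0$, put

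$$\Pi_{i,v}(r,x)=\prod_{b=1}^l\prod_{j\in Q_{b,i}}\beta\big(\nu_b(j)\varphi(x_j)-r\big)\prod_{j\in Q_*}\Big(1-\lambda+\lambda\beta\big(\varphi(x_j+\tfrac15)-r\big)\Big),$$

where the product over $Q_*$ is taken once, and put

$$\psi_{i,v}(x)=K\int_0^{B/K}\Pi_{i,v}(r,x)\,dr.$$

For $y\in Y^N$, define the smooth field $f^y$ by $f_j^y=0$ for $j\in Q_*$ and

$$f_j^y(t,x)=\sum_{i<n}\chi_i(t)\sum_{v\in\Sigma^l}y_i(v,j)\,\psi_{i,v}(x)\qquad\text{for }j\in Q_{l+1,n}.\tag{8}$$

We check that $f^y\in\mathcal U_d$. Every factor of $\Pi_{i,v}$ takes values in $[0,1]$ and depends on $r$ and one coordinate $x_j$. The modulus of its $x_j$-derivative is at most minus its $r$-derivative. The product rule gives

$$|\nabla_x\Pi_{i,v}|_1\le-\partial_r\Pi_{i,v}.$$

Integration in $r$ yields

$$0\le\psi_{i,v}(x)\le B\,\Pi_{i,v}(0,x),\qquad|\nabla\psi_{i,v}(x)|_1\le K\,\Pi_{i,v}(0,x).$$

Since $\beta(u)+\beta(-u)\le1$, we have $\sum_{v\in\Sigma^l}\Pi_{i,v}(0,x)\le1$. At each time at most one $\chi_i$ is nonzero. Hence $|f_j^y|\le B$ and $|\nabla_xf_j^y|_1\le K$, as required.

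*Step 3: the Korobov norm.* There is $A=A(\alpha,N)\ge1$ such that

$$|\hat g(0)|^2+\sum_{n\ne0}|n|^\alpha|\hat g(n)|^2\le A$$

whenever $g$ is one of the $\chi_i$ or a translate of $\beta(\pm\varphi(\cdot)-r)$. This holds because all derivatives of these functions are bounded uniformly in $r$.

Write $a=a_d$ and take $\lambda=a/(4A)$. Each such $g$ contributes at most $A/a$ to (1). Since $\varphi$ is odd, $\beta(\varphi(\cdot)-r)$ vanishes on at least half of the circle. A factor indexed by $Q_*$ therefore has mean in $[0,1-\lambda/2]$, and it contributes at most

$$(1-\lambda/2)^2+\lambda^2A/a\le1-\lambda/2\le e^{-\lambda/2}.$$

By (1), (8) and Minkowski's inequality,

$$\|f_j^y\|_H\le N2^{DL}B\,(A/a)^{(DL+1)/2}e^{-\lambda d/8}\le\exp\Big(DL\log(2NA)\log\frac ea-\frac{ad}{32A}\Big).$$

Set

$$c_0=\min\Big\{\frac1{32AL\log(2NA)},\frac1{4LN}\Big\},\qquad D=\lfloor c_0\mu_d\rfloor,$$

and assume $\mu_d\ge4/c_0$. As $\mu_d\le d$, the condition $1+DLN\le d/2$ holds. The last exponent is nonpositive, so $f^y\in\mathcal V_d$ for all $y\in Y^N$. Moreover, $k\le2^{c_0\mu_d/2}$ implies $k+1\le2^D=|\Sigma|$. We take $C=4/c_0$ and $c=(c_0\log2)/2$.

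*Step 4: two indistinguishable fields.* For $t\in I_i$, the slice $f^y(t,\cdot)$ depends only on $(t,y_i)$, and it does so continuously. Split the integrals in Definition 2 over the intervals $I_i$, assigning each endpoint to one of them. The measurements of $f^y$ then have the form (4).

Let the $j$th entry of $\pi_{l,i}(\nu_{i+1},\dots,\nu_N)$ be $\nu_n(j)$ if $j\in Q_{l,n}$ with $n>i$, and zero otherwise. Apply Lemma 1 and put $f^\pm=f^{y^\pm}$. These fields give the same measurements and both vanish at $t=0$. Thus $\Phi(f^+)=\Phi(f^-)$.

*Step 5: their trajectories.* Let $X$ be the trajectory of $f^\pm$. Define signs by $\tau_1=\pm1$, according to the field chosen, and $\tau_j=w_{n,l}(j)$ for $j\in Q_{l,n}$ with $l\le L$. We claim that

$$\tau_jX_j(t)\ge p_{l,n}\qquad\text{for }j\in Q_{l+1,n}\text{ and }t_{n-1}\le t\le1.\tag{9}$$

We use induction on $n$. For $n=1$, both sides vanish. Suppose that (9) holds for all indices less than $n$, and let $t\in I_i$ with $i<n$.

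Since $|X(t)|\le B\le1/8$, we have $\varphi(X_j(t))=X_j(t)$. The coordinates in $Q_*$ stay at zero. Their factors in $\Pi_{i,v}$ equal one for $r\le B/K\le1/8$, because $\frac15-\frac18\ge\delta$. By the induction hypothesis,

$$w_{i,b}(j)X_j(t)\ge p_{b-1,i}\ge0\qquad(j\in Q_{b,i}).$$

If $v\in\Sigma^l$ differs from $w_i|_l$, one factor of $\Pi_{i,v}(r,X(t))$ therefore vanishes for all $r\ge0$. If $v=w_i|_l$ and $l\ge1$, all factors equal one for $0\le r\le\min\{B/K,\,p_{l-1,i}-\delta\}$, since $p_{b-1,i}\ge p_{l-1,i}$ for $b\le l$. For the empty word, $\psi_{i,v}(X(t))=B$. In all cases,

$$\psi_{i,v}(X(t))=0\quad(v\in\Sigma^l,\ v\ne w_i|_l),\qquad\psi_{i,w_i|_l}(X(t))\ge u_{l,i}.$$

Now let $j\in Q_{l+1,n}$. By (5) if $l<L$, and by (6) if $l=L$, we have $y_i^\pm(w_i|_l,j)=\tau_j$. Hence (8) gives

$$\tau_j\dot X_j(t)\ge\chi_i(t)u_{l,i}\qquad(t\in I_i,\ i<n),$$

while $\dot X_j=0$ on $[t_{n-1},1]$. Integration and (7) prove (9).

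Taking $j=1$ in (9), we obtain $\pm F(f^\pm)\ge p_{L,N+1}>\epsilon$. ■

### 4.4. Proof of Theorem 2

**Proof.** We implement Picard iteration with clipped velocities. Put

$$N=\lceil(KB+1)e^K/\eta\rceil,\qquad\gamma=(KB+1)/N,$$

and use the grid $t_i=i/N$, $I_i=[t_{i-1},t_i]$. Define

$$q_{0,i}=Bt_i,\qquad r_{l,i}=\min\{B,Kq_{l-1,i-1}+\gamma\},\qquad q_{l,i}=\frac1N\sum_{n=1}^ir_{l,n}.$$

Let $[g]_b$ denote the componentwise projection of $g$ onto $[-b,b]$. Start from $\xi_{0,i}=0$. In iteration $l$, the network will produce vectors $g_{l,i}$ with

$$\Big|g_{l,i}-N\int_{I_i}f(t,\xi_{l-1,i-1})\,dt\Big|\le\frac1N,\tag{10}$$

and then set

$$\xi_{l,i}=\frac1N\sum_{n=1}^i[g_{l,n}]_{B-r_{l,n}}.\tag{11}$$

In particular, $|\xi_{l,i}|\le B$.

We show by induction on $l$ that $|X(t_i)-\xi_{l,i}|\le q_{l,i}$. This is clear for $l=0$. The true mean velocity $\bar f_i=N\int_{I_i}f(t,X(t))\,dt$ lies in $[-B,B]^d$. By the induction hypothesis and (10),

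$$|\bar f_i-g_{l,i}|\le K(q_{l-1,i-1}+B/N)+1/N=Kq_{l-1,i-1}+\gamma.$$

Write $r=r_{l,i}$. We claim that $|\bar f_i-[g_{l,i}]_{B-r}|\le r$. If $r=B$, the clipped vector is zero and the claim holds. If $r<B$, then $|\bar f_i-g_{l,i}|\le r$, which settles the unclipped components. If a component of $g_{l,i}$ exceeds $B-r$, the corresponding component of $\bar f_i$ lies in $[B-2r,B]$, hence within $r$ of $B-r$. The negative case is symmetric. Summing over the intervals completes the induction.

Each $e_{l-1}$ is nondecreasing, so the left Riemann sums in (2) are at most the integrals. A second induction gives

$$q_{l,i}\le e_l(t_i)+\gamma(1+K/N)^i,$$

because

$$\frac1N\sum_{n=1}^i\big(K\gamma(1+K/N)^{n-1}+\gamma\big)\le\gamma(1+K/N)^i.$$

The first component of $\xi_{L,N}$ therefore approximates $F(f)$ within $\epsilon_L+\gamma e^K\le\epsilon_L+\eta$.

It remains to realize (10) with one Fourier layer. Suppose that the channels hold $t$, $x$, $f(t,x)$ and the constant vectors $\xi_{l-1,i}$. Signed quantities are carried through $u=\sigma(u)-\sigma(-u)$. With $\delta=\min\{1/4,1/(2KN)\}$, pointwise layers compute

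$$R_i(t,x)=\sigma\big(|x-\xi_{l-1,i-1}|_1-\delta\big)+\sigma(t_{i-1}-t)+\sigma(t-t_i).$$

The zero set of $R_i$ is a cylinder $Z_i$ in the fundamental domain, of volume $V=(2\delta)^d/(d!N)$. For $\Lambda>0$, a Fourier layer with only the zero frequency computes all the numbers

$$(g_{l,i})_j=\frac1V\int_{\mathbb T^{d+1}}\sigma(f_j+B-\Lambda R_i)\,dt\,dx-B.$$

The integrand lies in $[0,2B]$, equals $f_j+B$ on $Z_i$, and vanishes where $R_i\ge2B/\Lambda$. Hence $g_{l,i}$ differs from the mean of $f$ over $Z_i$ by at most

$$2B\Big(\big(1+4BN/\Lambda\big)\big(1+2B/(\Lambda\delta)\big)^d-1\Big).$$

This is at most $1/(2N)$ for a large $\Lambda$ independent of $f$. The mean over $Z_i$ differs from the time average in (10) by at most $K\delta\le1/(2N)$. Thus (10) holds.

Finally, (11) is computed exactly by pointwise layers. One iteration uses a bounded number of layers, one of which is a Fourier layer, and $O(dN^2)$ parameters. ■

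### 4.5. Proof of Theorem 3 and Corollary 1

**Proof.** Part 1 follows from Theorem 2 with $\eta=\epsilon-\epsilon_L$. For $\epsilon<\epsilon_L$, Proposition 1 and Theorem 1 give

$$2M(\epsilon,L,d)>e^{c\mu_d}\qquad\text{whenever }\mu_d\ge C.$$

If $\inf_ja_j>0$, then $\mu_d\asymp d$. If $a_j=(j+1)^{-s}$ with $0<s<1$, then $\mu_d\asymp d^{1-s}/\log d$. This proves the lower bounds in parts 2 and 4.

The remaining upper bounds follow from Proposition 2. The sum $\sum_{j\le d}a_j^\theta$ is always $O(d)$, and it is $o(d)$ if $a_j\to0$. For $a_j=(j+1)^{-s}$ with $s>1$, it is bounded once $\theta>\max\{1/\alpha,1/s\}$. Since the weights are monotone, parts 1–3 give the stated equivalence.

The first assertion of Corollary 1 follows from parts 1 and 2. The same parts show that, for small $\epsilon$, the least depth $L$ with polynomial size satisfies $\epsilon_L\le\epsilon\le\epsilon_{L-1}$. By (3), $\log(1/\epsilon_L)=L\log L+O(L)$, which gives the second assertion. ■

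## Appendix

### A.1. The Poincaré–Miranda theorem

**Lemma 3** (see Kulpa, 1997)**.** *Let $u:[-1,1]^n\to\mathbb R^n$ be continuous. Suppose that, for each $j$, we have $u_j\le0$ on $\{y_j=-1\}$ and $u_j\ge0$ on $\{y_j=1\}$. Then $u$ has a zero.*

### A.2. Proof of Proposition 1

**Proof.** Each nonzero kernel entry uses one Fourier coefficient of one channel. Let $z_l\in\mathbb R^{2M}$ list the real and imaginary parts of the coefficients used by the $l$th Fourier layer, padded with zeros.

Fix $z_1,\dots,z_{l-1}$. By induction over the layers, each channel entering the $l$th Fourier layer has the form $\Gamma(t,x,f(t,x))$, with $\Gamma$ continuous on $[0,1]\times[-\frac12,\frac12]^d\times\mathbb R^d$. Its coefficient at $h$ is $\int_0^1\phi(t,f(t,\cdot))\,dt$, where

$$\phi(t,g)=\int_{[-1/2,1/2]^d}\Gamma(t,x,g(x))\,e^{-2\pi ih\cdot(t,x)}\,dx$$

is continuous in $(t,g)$. The output is a function of $f(0,0)$ and $z_1,\dots,z_L$. Only the continuity of the activation was used. ■

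### A.3. Proof of Proposition 2

**Proof.** Put $N=\lceil(KB+2)e^K/\epsilon\rceil$ and

$$Z=\sum_h\omega(h)^{-\theta}=\prod_{j=0}^d\Big(1+2a_j^\theta\sum_{n\ge1}n^{-\alpha\theta}\Big).$$

Let $\Omega=(N^2Z)^{1/(1-\theta)}$ and $R=\{h:\omega(h)\le\Omega\}$. Then

$$|R|\le Z\Omega^\theta,\qquad\max_{h\in R}|h|\le\Omega,\qquad\sum_{h\notin R}\omega(h)^{-1}\le\Omega^{\theta-1}Z=N^{-2}.$$

By the Cauchy–Schwarz inequality, the Fourier sum $\tilde f$ of $f\in\mathcal V_d$ over $R$ satisfies $\|f-\tilde f\|_\infty\le1/N$. One Fourier layer, evaluated at the origin, provides the real and imaginary parts of all $\hat f_j(h)$ with $h\in R$. All later layers are pointwise.

With $t_i$ and $I_i$ as before, set $\xi_0=0$ and $\xi_i=\xi_{i-1}+[G_i]_{B/N}$, where $G_i$ approximates $\int_{I_i}\tilde f(t,\xi_{i-1})\,dt$ within $N^{-2}$. Each component of this integral is a sum of $O(|R|)$ products. In each product, one factor is a bounded linear combination of the stored coefficients. The other is the sine or cosine of a linear function of $\xi_{i-1}$ bounded by $2\pi d\Omega$. Piecewise linear interpolation of sine, cosine and the square function therefore realizes $G_i$ by a ReLU network of size polynomial in $d$, $N$, $|R|$ and $\Omega$.

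The true increment of $X$ over $I_i$ lies in $[-B/N,B/N]^d$, so clipping does not increase the error in the increment. Thus

$$|X(t_i)-\xi_i|\le(1+K/N)\,|X(t_{i-1})-\xi_{i-1}|+(KB+2)/N^2.$$

It follows that $|X(1)-\xi_N|\le(KB+2)e^K/N\le\epsilon$. The total size is polynomial in $d$, $N$ and $Z$, and $\log Z\le C\sum_{j\le d}a_j^\theta$. ■

## References

Balitskiy, A., & Berdnikov, A. (2020). Waist of maps measured via Urysohn width. arXiv:2009.04558.

Furuya, T., Taniguchi, K., & Okuda, S. (2025). Quantitative approximation for neural operators in nonlinear parabolic equations. In *International Conference on Learning Representations*.

Gromov, M. (1988). Width and related invariants of Riemannian manifolds. *Astérisque*, *163–164*, 93–109.

Hurewicz, W., & Wallman, H. (1941). *Dimension theory*. Princeton University Press.

Kacewicz, B. Z. (1984). How to increase the order to get minimal-error algorithms for systems of ODE. *Numerische Mathematik*, *45*, 93–104.

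Kovachki, N., Lanthaler, S., & Mishra, S. (2021). On universal approximation and error bounds for Fourier neural operators. *Journal of Machine Learning Research*, *22*(290), 1–76.

Krieg, D., Novak, E., & Ullrich, M. (2024). How many continuous measurements are needed to learn a vector? arXiv:2412.06468.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *American Mathematical Monthly*, *104*, 545–550.

Lanthaler, S. (2024). Operator learning of Lipschitz operators: An information-theoretic perspective. arXiv:2406.18794.

Lanthaler, S., Li, Z., & Stuart, A. M. (2023). Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221.

Lanthaler, S., & Stuart, A. M. (2023). The parametric complexity of operator learning. arXiv:2306.15924.

Li, J., Huang, S., Feng, H., Zhou, D.-X., & Kutyniok, G. (2026). Sparse-aware neural networks for nonlinear functionals: Mitigating the exponential dependence on dimension. arXiv:2604.06774.

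Li, Z., Kovachki, N., Azizzadenesheli, K., Liu, B., Bhattacharya, K., Stuart, A., & Anandkumar, A. (2020). Fourier neural operator for parametric partial differential equations. arXiv:2010.08895.

Liu, P., Liu, Y., Zhou, X., & Zhou, D.-X. (2025). Approximation of functionals on Korobov spaces with Fourier Functional Networks. *Neural Networks*, *182*, 106922.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, *10*, 451–463.

Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing*, *22*, 211–219.

Novak, E., & Woźniakowski, H. (2008). *Tractability of multivariate problems. Volume I: Linear information*. European Mathematical Society.

Sanford, C., Hsu, D., & Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. In *International Conference on Machine Learning*.

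Schaeffer, H. (2026). Neural network approximation and structural complexity of semilinear PDEs with lower bounds. arXiv:2610.40384.

Song, L., Fan, J., Chen, D.-R., & Zhou, D.-X. (2023). Approximation of nonlinear functionals using deep ReLU networks. *Journal of Fourier Analysis and Applications*, *29*(4), 50.

Zenner, D., Rupp, A., & Schuster, T. (2026). Quantitative approximation for Fourier neural operators in controlled ordinary differential equations. arXiv:2611.20883.
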